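# Myopic and far-sighted players in one pair-wise logit game: loss of uniqueness and a common turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract** The pair-wise logit dynamic describes myopic players, and its mean field game describes far-sighted ones. Each has a unique solution when the utility is monotone. We study a population containing both kinds of players, with a utility that is weakly continuous and Lipschitz in total variation. First, we prove that any positive shares of the two kinds destroy uniqueness for every utility through which players interact, monotone or not. If the far-sighted players are patient enough and the horizon is long enough, a smooth exogenous reward acting for a finite time produces arbitrarily many equilibria. Second, for the classical logit function and a monotone utility, we prove that all equilibria have one exponential turnpike after the exogenous reward ends. This holds for any finite mixture of myopic players and players with arbitrary positive discount rates, without a potential or a smallness condition. Undiscounted players are covered on finite grids, or when the utility oscillates little; otherwise we obtain convergence in time average of the remaining players. The turnpike rests on an inequality for three actions, which yields a Lyapunov function that adds across levels of foresight.

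# 1. Introduction

## 1.1 Background

Evolutionary games and mean field games (MFGs) describe the same populations under opposite assumptions on foresight. In the former, a player reacts to the current utility. In the latter, a player optimizes against a correct forecast (Lasry and Lions, 2007). Barker (2019) and Barker et al. (2022) related the two for diffusions. Yoshioka and Tsujimura (2024) did so for jumps: they introduced the generalized pair-wise logit (GPL) dynamic and found the control cost of an MFG that formally reduces to it. They stressed that the dynamic needs no monotonicity for uniqueness whereas the MFG relies on it, and they called for a theory covering both. Later studies use a discount rate to pass from one model to the other (Yoshioka, 2024; Yoshioka, 2026); see also Barreiro-Gomez and Park (2025).

A population of resource users is unlikely to share one level of foresight, a point made for static games by Haltiwanger and Waldman (1985). In a dynamic game, such heterogeneity breaks the Lasry–Lions argument, which weights every player by the same discount factor. The familiar examples of multiple equilibria give up monotonicity (Bardi and Fischer, 2019; Cecchin et al., 2019) or the strict convexity and regularity that accompany it (Graber and Mészáros, 2023). They do not show what heterogeneous foresight alone can do.

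The long-time behavior is also unclear. Turnpike theorems for monotone MFGs assume a common discount rate that is zero or small (Gomes et al., 2013; Cardaliaguet and Porretta, 2019; Cirant and Porretta, 2021; Cohen and Zell, 2023). Höfer (2026) allows any common rate for diffusions, but needs a potential. On the evolutionary side, convergence in monotone games is proven by Lyapunov functions and passivity (Hofbauer and Sandholm, 2009; Fox and Shamma, 2013; Park et al., 2019), for players who do not optimize over the future.

## 1.2 Objective and contribution

The objective of this study is to determine what remains of uniqueness and of convergence when the two models share one population.

**Theorem 1** shows that no condition on the interaction can restore uniqueness for all exogenous rewards and horizons. It applies to every logit function of the GPL family, all noise intensities, and all positive shares of myopic and sufficiently patient players. The only utilities that escape are those under which players do not interact.

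**Theorem 2** shows that monotonicity nevertheless determines the long run for the classical logit function. All equilibria approach one stationary state exponentially, for arbitrary and different positive discount rates and any share of myopic players. We know of no earlier turnpike theorem for a monotone, non-potential MFG with such heterogeneous discounting. Its proof combines the Lasry–Lions identity, differentiated in time, with a storage function in the sense of Fox and Shamma (2013). The dissipation of that function is **Lemma 1**.

**Section 2** formulates the model. **Section 3** states and discusses the results. **Section 4** applies them to two fishery utilities, and **Section 5** concludes. **Appendix A** contains the proofs.

# 2. Mathematical model

## 2.1 Preliminary setting

The action space is $\Omega=[0,1]$, and $\mathcal P$ is the set of probability measures on it. We write $\|\cdot\|$ for the total variation norm, $\langle\phi,\mu\rangle=\int\phi\,\mathrm d\mu$, and $\operatorname{osc}\phi=\sup\phi-\inf\phi$. A density is identified with its measure. The $L^2$ norm $\|\cdot\|_2$ and the variance $\operatorname{Var}$ refer to Lebesgue measure. Positive constants $c,C$ may change from line to line.

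## 2.2 Utility and logit function

Throughout, the utility $U:\Omega\times\mathcal P\to\mathbb R$ is jointly continuous for the weak topology on $\mathcal P$, and

$$|U(x,\mu)-U(x,\nu)|\le L_U\|\mu-\nu\|. \tag{1}$$

By compactness, $U$ is bounded and has a modulus of continuity $\varpi$ in $x$ that is independent of $\mu$. Set $\omega_U=\sup_\mu\operatorname{osc}U(\cdot,\mu)$. The utility is *monotone* if

$$\langle U(\cdot,\mu)-U(\cdot,\nu),\mu-\nu\rangle\le0\quad\text{for all }\mu,\nu\in\mathcal P. \tag{2}$$

It is *interacting* if $U(x,\mu)-U(y,\mu)$ depends on $\mu$ for some $x,y$.

For $\kappa\in(0,1]$ let $e_\kappa(z)=(\kappa z+\sqrt{\kappa^2z^2+1})^{1/\kappa}$, and let $e_0=\exp$. Define

$$\sigma(z)=\frac1{1+e_\kappa(-z)},\qquad H(z)=\int_0^z\sigma(s)\,\mathrm ds. \tag{3}$$

The logit function $\sigma$ is smooth and strictly increasing, with limits $0$ and $1$. In the classical case $\kappa=0$, we have $H(z)=\ln\frac{1+e^z}2$. For a bounded function $\Phi$ on $\Omega$, set

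$$h(\Phi)(x)=\int_\Omega H(\Phi(y)-\Phi(x))\,\mathrm dy,\qquad \mathcal L_\Phi\phi(x)=\int_\Omega\sigma(\Phi(y)-\Phi(x))(\phi(y)-\phi(x))\,\mathrm dy. \tag{4}$$

Thus $\mathcal L_\Phi$ is the derivative of $h$ at $\Phi$. It generates the motion of a player who receives uniformly distributed offers $y$ at rate one and accepts them with probability $\sigma(\Phi(y)-\Phi(x))$.

## 2.3 Mixed population

There are finitely many types $i$, with shares $\theta_i>0$ summing to one and noise intensities $\eta_i>0$. Type $i$ has distribution $\mu_i(t)$, with a prescribed initial value. Put $\mu=\sum_i\theta_i\mu_i$ and $u(t,x)=U(x,\mu(t))$. All players also receive the same bounded continuous exogenous reward $V(t,x)$. On a horizon $T\in(0,\infty]$,

$$\dot\mu_i=\mathcal L_{\Phi_i}^*\mu_i. \tag{5}$$

A type is *myopic* if

$$\Phi_i=(u+V)/\eta_i. \tag{6}$$

It is *far-sighted*, with discount rate $\delta_i\ge0$, if

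$$\delta_i\Phi_i-\partial_t\Phi_i=h(\Phi_i)+(u+V)/\eta_i,\qquad \Phi_i(T)=0. \tag{7}$$

If $T=\infty$, we require $\delta_i>0$ and replace the terminal condition by boundedness. In (7), $\eta_i\Phi_i$ is the value function of a player who pays $\eta_i\int F(a(y))\,\mathrm dy$ per unit time for acceptance probabilities $a$, where $F$ is the Legendre transform of $H$.

An *equilibrium* is a solution of (5)–(7). One myopic type gives the GPL dynamic of Yoshioka and Tsujimura (2024). One far-sighted type with $\delta_i=0$ gives their MFG.

## 2.4 Well-posedness

***Proposition 1***

*An equilibrium exists. It is unique in each of the following cases: all types are myopic; $U$ is not interacting; $U$ is monotone and all types are far-sighted with a common discount rate.*

This follows from standard arguments and serves as the benchmark for the next section.

# 3. Uniqueness and long-time behavior

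## 3.1 Loss of uniqueness

***Theorem 1***

*Let $\kappa\in[0,1]$ and let $U$ be interacting. Consider one myopic type with share $\theta\in(0,1)$ and one far-sighted type with discount rate $\delta$, with arbitrary noise intensities. For each $n\in\mathbb N$ there is $\tau_0$ with the following property. Whenever $\min\{T,1/\delta\}\ge\tau_0$, there is a smooth $V$, vanishing for $t$ outside a compact subinterval of $(0,T)$, for which every pair of initial distributions has at least $2^n$ equilibria.*

Here $1/0=\infty$. The mechanism is a feedback between the two types. Some far-sighted players commit to a move, which briefly changes the utility. Myopic players react and are then locked in. Their displacement rewards the commitment for a long time afterwards. The same derivative of $U$ enters this loop twice, so the feedback is positive regardless of its sign.

## 3.2 A common turnpike

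In this subsection $\kappa=0$. A *stationary state* is a family of densities $\bar p_i\propto e^{\bar\Phi_i}$, with $\bar\Phi_i$ continuous, such that with $\bar u=U(\cdot,\sum_i\theta_i\bar p_i)$:

- $\bar\Phi_i=\bar u/\eta_i$ for each myopic type;
- $\delta_i\bar\Phi_i-h(\bar\Phi_i)-\bar u/\eta_i$ is constant for each far-sighted type.

Call a type *regular* if

$$\text{it is myopic,}\quad\text{or}\quad\delta_i>0,\quad\text{or}\quad\omega_U<\eta_i\ln2. \tag{8}$$

***Theorem 2***

*Let $\kappa=0$, let $U$ be monotone, and let all types be regular. There is a unique stationary state $(\bar p_i)$. There are $C,\gamma>0$, depending only on $U$ and the types, such that if $V=0$ for $t\ge t_0$, every equilibrium satisfies*

$$\|\mu_i(t)-\bar p_i\|\le C\left(e^{-\gamma(t-t_0)}+e^{-\gamma(T-t)}\right),\qquad t_0\le t<T. \tag{9}$$

*The last term is absent if $T=\infty$.*

In particular, for a monotone interacting utility with $\kappa=0$, small $\delta>0$ and $T=\infty$, the $2^n$ equilibria of **Theorem 1** all have the same limit.

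The proof uses the following functionals of a density $p$ and a function $\Phi$:

$$\Lambda(p,\Phi)=\langle h(\Phi)-h(\ln p),p\rangle,\qquad D(p,\Phi)=\langle h(\ln p)-h(\Phi),\mathcal L_\Phi^*p\rangle. \tag{10}$$

***Lemma 1***

*Let $\kappa=0$, $\alpha\le p\le1/\alpha$ and $\operatorname{osc}\Phi\le R$, where $\alpha>0$. Put $v=\operatorname{Var}(\ln p-\Phi)$. With constants depending only on $\alpha$ and $R$,*

$$cv\le\Lambda(p,\Phi)\le Cv,\qquad \|\mathcal L_\Phi^*p\|_2^2\le Cv,\qquad D(p,\Phi)\ge cv. \tag{11}$$

Without regularity of all types, a weaker conclusion holds.

***Proposition 2***

*Let $\kappa=0$, $V=0$ and $T<\infty$, and let $U$ be monotone. For each regular type $i$ there is a density $\bar p_i$ such that $T^{-1}\int_0^T\|\mu_i(t)-\bar p_i\|\,\mathrm dt\to0$ as $T\to\infty$, uniformly over initial distributions and equilibria.*

***Remark 1:*** One may replace $\Omega$ by a grid of $N$ points and Lebesgue measure by the uniform measure on it. This is the space discretization of Yoshioka and Tsujimura (2024). **Proposition 1** and **Theorem 2** then hold with the same proofs, and (8) is unnecessary; see the first step of the proof of **Theorem 2**.

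## 3.3 Comparison and discussion

The Lasry–Lions identity contains a term proportional to the discount rate. A common factor $e^{-\delta t}$ removes it for one rate only, and **Theorem 1** shows that the obstruction is real when myopic players are present. After differentiation in time, however, this term is $\delta_i\langle\partial_t\Phi_i,\dot\mu_i\rangle$. Up to a dissipation, it is the time derivative of $\delta_i\Lambda$. Each type can therefore absorb its own discount rate.

Yoshioka and Tsujimura (2024) observed numerically that their dynamic gives a more diffuse density than their MFG. Within one population there is an exact statement of this kind. At a stationary state, a far-sighted type satisfies

$$\bar\Phi_i(x')-\bar\Phi_i(x)=\frac{\bar u(x')-\bar u(x)}{\eta_i(\delta_i+k)}\quad\text{for some }k\in(0,1),$$

by the stationary form of (13) below. If $j$ is myopic and $\eta_i(1+\delta_i)\le\eta_j$, then $\bar p_i/\bar p_j$ is an increasing function of $\bar u$. This includes undiscounted players with the same noise intensity as the myopic ones.

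# 4. Applications

## 4.1 Recreational fishing

For a fixed body weight of the fish, the first utility of Yoshioka and Tsujimura (2024) has the form $U(x,\mu)=U_0(x)-A_1A_2\,x\int y\,\mu(\mathrm dy)$ with $U_0$ continuous. If $A_1A_2>0$, it is monotone and interacting. A suitable schedule of fees and subsidies therefore creates multiple equilibria in a mixture of myopic and sufficiently patient anglers. For $\kappa=0$ and regular types, the differences between them disappear exponentially after the schedule ends, away from the terminal time.

## 4.2 Fishing competition

Their second utility is

$$U(x,\mu)=\int_\Omega\left(-B_1x^2+B_2|x-y|^{B_3}\right)\mu(\mathrm dy)+B_4\max\{\alpha_0-\mu([x,1]),0\},$$

with $B_1,B_2,B_4\ge0$ and $\alpha_0\in(0,1)$. On their grid it coincides with the regularization that they compute with. They left its monotonicity open. Related conditions for rank-based rewards appear in Bayraktar and Zhang (2016).

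***Proposition 3***

*If $0<B_3\le2$, this utility is monotone on every finite grid.*

Their space-discretized MFG thus has exactly one equilibrium. For $\kappa=0$, **Remark 1** gives (9) for every mixture of types on that grid.

# 5. Conclusion

When myopic and sufficiently patient players coexist, no interacting utility guarantees a unique equilibrium for all exogenous rewards and horizons. For the classical logit function, monotonicity still guarantees a common turnpike for regular types.

Three restrictions remain. The reward in **Theorem 1** is large and oscillates rapidly in time, and we do not treat time-independent rewards. **Theorem 2** is proven only for $\kappa=0$. Finally, we make no claim about the limiting distribution of undiscounted types that violate (8) on the continuum.

# Appendices

## Appendix A. Proofs

***Three identities***

Fix a far-sighted type and omit its index. For a bounded continuous reward $r$, let $\Phi[r]$ solve (7) with $r$ in place of $u+V$. Since $h$ is $2$-Lipschitz in the supremum norm, this is a well-posed ordinary differential equation when $T<\infty$. Also $\Phi[0]=0$.

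The difference $h(\Phi)-h(\Phi')$ is the generator $\int_0^1\mathcal L_{s\Phi+(1-s)\Phi'}\,\mathrm ds$ applied to $\Phi-\Phi'$. If $\tilde X$ is the corresponding jump process for $\Phi=\Phi[r]$ and $\Phi'=\Phi[r']$, then

$$(\Phi-\Phi')(t,x)=\frac1\eta\,\mathbb E\left[\int_t^Te^{-\delta(s-t)}(r-r')(s,\tilde X_s)\,\mathrm ds\,\middle|\,\tilde X_t=x\right]. \tag{12}$$

For $\delta>0$, this also gives a unique bounded solution on $[0,\infty)$, as the limit of finite-horizon solutions.

Next, $h(\Phi)(x)$ depends on $x$ only through $\Phi(x)$. Hence $d(t)=\Phi(t,x')-\Phi(t,x)$ satisfies

$$-\dot d=-(\delta+k)d+\frac{r(t,x')-r(t,x)}\eta,\qquad k=\int_\Omega\int_0^1\sigma\big(\Phi(t,y)-\Phi(t,x)-s\,d\big)\,\mathrm ds\,\mathrm dy. \tag{13}$$

Finally, if $\mu,\mu'$ solve (5) for $\Phi,\Phi'$, direct differentiation gives the Lasry–Lions identity

$$\frac{\mathrm d}{\mathrm dt}\langle\Phi-\Phi',\mu-\mu'\rangle=\delta\langle\Phi-\Phi',\mu-\mu'\rangle-\frac1\eta\langle r-r',\mu-\mu'\rangle+\mathcal B. \tag{14}$$

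Here

$$\mathcal B=\langle h(\Phi')-h(\Phi)-\mathcal L_\Phi(\Phi'-\Phi),\mu\rangle+\langle h(\Phi)-h(\Phi')-\mathcal L_{\Phi'}(\Phi-\Phi'),\mu'\rangle,$$

which is nonnegative because $H$ is convex.

***Proof of Proposition 1***

Let $\mathcal X$ be the set of flows of the far-sighted types that have the prescribed initial values and are $2$-Lipschitz in time for $\|\cdot\|$. Give it the topology of locally uniform convergence.

For an element of $\mathcal X$, equations (5)–(6) for the myopic types have a unique solution, because their right-hand sides are Lipschitz on probability measures by (1). This determines $u$. Solving (7) and (5) then gives a new element of $\mathcal X$. Call this map $\mathcal R$.

The map $\mathcal R$ is continuous by Gronwall's lemma and (12). Its range is relatively compact, since the functions $u$ are uniformly bounded and equicontinuous. By the Schauder–Tychonoff theorem, **every nonempty closed convex subset of $\mathcal X$ that $\mathcal R$ maps into itself contains an equilibrium.** This proves existence.

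Uniqueness for myopic types was just noted. If $U$ is not interacting, the acceptance probabilities do not depend on $\mu$. In the third case, apply (14) to two equilibria, multiply by $\theta_i\eta_ie^{-\delta t}$, sum over $i$ and integrate. By (2), every $\mathcal B$ vanishes. Since $H$ is strictly convex, the two acceptance probabilities agree $\mu_i(t,\mathrm dx)\,\mathrm dy$-almost everywhere. Both flows then solve the same linear equation. □

The next lemma lets us prescribe different rewards to the two types, which we label m (myopic) and f (far-sighted).

***Lemma 2***

*Let $V_{\rm m},V_{\rm f}$ be smooth and vanish for $t\notin[t_-,t_+]\subset(0,T)$. For each $\epsilon>0$ there is a smooth $V$, also vanishing there, with two properties. It equals $V_{\rm m}$ outside a set of times of measure at most $\epsilon$. Moreover, $|\Phi[u+V]-\Phi[u+V_{\rm f}]|\le\epsilon$ for all bounded continuous $u$.*

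***Proof of Lemma 2***

Take a smooth $1$-periodic function $\beta$ with mean zero that equals $1$ outside a sufficiently small fraction of its period. Set $V=V_{\rm f}+\beta(jt)(V_{\rm m}-V_{\rm f})$ for a large integer $j$. The first property is clear.

Integration by parts shows that $\xi=\eta_{\rm f}^{-1}\int_t^T(V-V_{\rm f})\,\mathrm ds$ is uniformly $O(1/j)$. The function $\Phi[u+V]-\xi$ solves (7) with reward $u+V_{\rm f}$, up to a residual. This residual is at most $(2+\delta)\sup|\xi|$ and vanishes after $t_+$. Now apply (12). □

***Proof of Theorem 1***

***First step: a finite model***

Since $U$ is interacting and weakly continuous, there are a finite set $S\subset\Omega$ and $y_0,y_1\in S$ such that

$$\Gamma(q)=U(y_1,q)-U(y_0,q)$$

is not constant on the simplex of probability measures on $S$. This function is Lipschitz. By Rademacher's theorem, it has a nonzero derivative at some interior point $p=(p_y)_{y\in S}$. Writing $\mathbf e_l$ for the unit mass at $y_l$, choose $y_2\in S$ with

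$$b=\Gamma'(p)(\mathbf e_2-\mathbf e_0)\ne0.$$

The case $y_2=y_1$ is allowed.

The finite model consists of cells, each with a site in $S$ and a weight:

- a *shelter* of weight $\zeta p_y$ at each $y\in S$, the one at $y_0$ being denoted $s_0$;
- cells $c_0,c_1,c_2$ of weight $1$ at $y_0,y_1,y_2$;
- a cell $c_3$ of weight $w$ at $y_1$.

Given a ranking of the cells, a player moves to each higher cell at a rate equal to its weight, and never to a lower one. Both types start with mass $p_y$ in the shelter at $y$. They then pass through four phases. Within the groups "shelters" and "rest", any strict order is used.

| Phase | Length | Ranking for type f | Ranking for type m |
|---|---|---|---|
| 1 | $\tau_1$ | other shelters $>s_0=c_0>$ rest | shelters $>$ rest |
| 2 | $1$ | shelters $>c_2>c_0>$ rest | shelters $>$ rest |
| 3 | $\tau_2$ | shelters $>c_2>c_0>$ rest | other shelters $>s_0=c_1>$ rest |
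| 4 | $\varepsilon/w$ | shelters $>c_3>c_0>c_2>$ rest | shelters $>c_2>c_1>$ rest |

There are two ties. The tie in phase 1 is resolved by a *scenario* $\iota\in\{0,1\}$: type f ranks $c_0$ above $s_0$ if $\iota=1$, and below it if $\iota=0$. In phase 3, type m accepts moves from $s_0$ to $c_1$ with probability $\sigma(\Gamma(q^\iota_t)/\eta_{\rm m})$, and reverse moves with probability $\sigma(-\Gamma(q^\iota_t)/\eta_{\rm m})$. Here $q^\iota_t$ is the distribution of the whole population over sites.

Let $\nu_t$ and $\nu^*_t$ be the site distributions of a player of type f who begins phase 2 in $c_0$ and in $s_0$, respectively. The advantage of having left the shelter is

$$\Delta^\iota=\int_{\text{phases 2–4}}\langle U(\cdot,q_t^\iota),\nu_t-\nu_t^*\rangle\,\mathrm dt. \tag{15}$$

***Second step: the feedback is positive***

We choose the parameters so that $\Delta^1>\Delta^0$. First take $\zeta=0$. Then nobody enters a shelter and $\nu_t^*=\mathbf e_0$.

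The mass of type f that leaves $s_0$ is $m^\iota=\iota p_{y_0}(1-e^{-\tau_1})$. At the start of phase 3, the population is distributed as

$$\hat q^\iota=p+(1-\theta)m^\iota(1-e^{-1})(\mathbf e_2-\mathbf e_0).$$

Fix $\tau_1$ so small that $\Gamma(\hat q^1)-\Gamma(\hat q^0)$ has the sign of $b$. The mass of type m that leaves $s_0$ in phase 3 is

$$z^\iota=\tau_2\,p_{y_0}\,\sigma(\Gamma(\hat q^\iota)/\eta_{\rm m})+O(\tau_2^2).$$

Thus $z^1-z^0=a\tau_2+O(\tau_2^2)$ with $ab>0$. Differentiability at $p$ gives

$$g:=\Gamma\big(p+\theta z^1(\mathbf e_2-\mathbf e_0)\big)-\Gamma\big(p+\theta z^0(\mathbf e_2-\mathbf e_0)\big)=\theta ab\,\tau_2+o(\tau_2).$$

Fix $\tau_2$ so that $g>0$.

Measure $t$ from the start of phase 4. The myopic players who left $s_0$ move to $c_2$ at rate $1$. The far-sighted ones return to $c_0$ at rate $1$ and enter $c_3$ at rate $w$. Hence

$$\nu_t-\mathbf e_0=(1-e^{-wt})(\mathbf e_1-\mathbf e_0)+O(e^{-t}),\qquad q_t^\iota=p+\theta z^\iota(\mathbf e_2-\mathbf e_0)+O(\varepsilon+e^{-t}).$$

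Substitution into (15) yields

$$\Delta^1-\Delta^0\ge(g-C\varepsilon)\,\frac{\varepsilon-1+e^{-\varepsilon}}w-C,$$

where $C$ is independent of $\varepsilon$ and $w$. This is positive if we take first $\varepsilon$ and then $w$ small. It remains positive for small $\zeta>0$, by continuous dependence of the finite system on $\zeta$. Fix these parameters and write

$$\Delta^1=\bar\Delta+2g_0,\qquad \Delta^0=\bar\Delta-2g_0,\qquad g_0>0.$$

Fix a small $\epsilon_1>0$, depending only on this finite model. In particular, $2\epsilon_1$ is less than the $\ell^1$ distance between the cell masses of type f in the two scenarios at the start of phase 2.

Add an extra state, the *bulk*, which is ranked lowest and is never entered. Before phase 1, insert a *preparation* in which both types rank the shelters above everything else. The order of the shelters alternates rapidly between a fixed order and its reverse.

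By the Lie product formula, the preparation approximates a chain that enters the shelter at $y$ at rate $\zeta p_y/2$ from other shelters and at rate $\zeta p_y$ from the remaining states. That chain converges to the prescribed starting distribution. Therefore a preparation of finite length, with finitely many switches, brings every distribution within $\epsilon_1/2$ of it. The preparation together with phases 1–4 is called a *season*.

***Third step: the rewards***

Let $\lambda>0$ be small and put $\tau_*=\min\{T,1/\delta\}$. Represent each cell $c$ by an interval $I_c$, of length $\lambda$ times its weight, within distance $C\lambda$ of its site. Choose smooth functions $0\le\chi_c\le1$ that equal $1$ on $I_c$ and have disjoint supports.

The part of the supports outside the intervals is the *fringe*. The complement of the supports is the bulk. Choose also a smooth $0\le\chi\le1$ that equals $1$ on all the supports and has a support of measure at most $C\lambda$.

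Run $n$ seasons, with all durations multiplied by $1/\lambda$. Before each season and after the last, insert a *flush* of length $\sqrt{\tau_*}$. This schedule fits inside $(0,T)$ when $\tau_*$ is large.

For each type $i$, define $\Psi_i(t,x)$ to be $\sum_c\operatorname{rank}_i(t,c)\chi_c(x)$ in the seasons, $-\chi(x)$ in the flushes, and $0$ otherwise. Ranks are positive integers, and tied cells have equal ranks. Smooth each switch over a short time interval following it. For large $M$, set

$$V_{\rm m}=M\Psi_{\rm m},\qquad \Theta=M\Psi_{\rm f},\qquad V_{\rm f}=\eta_{\rm f}\big(\delta\Theta-\partial_t\Theta-h(\Theta)\big)+V_b.$$

The bias is $V_b=-\bar\Delta\lambda^{-1}\rho(t)\chi_{c_0}(x)$. Here $\rho\ge0$ consists of one smooth bump of integral one in the first unit of time of each phase 2. Let $V$ be given by **Lemma 2**.

Parameters are chosen in the following order. First $\lambda$ is small. Next $\tau_*$ is large, and at least $1/\lambda$. Last come the *fine parameters*: the measure of the fringe, the total smoothing time, $1/M$, and finally the accuracy in **Lemma 2**. We write $o(1)$ for quantities made arbitrarily small in this order, uniformly over initial distributions and flows. An error controlled by the fine parameters stays negligible after multiplication by any function of $\lambda$ and $\tau_*$. In particular, we may use $V_{\rm m}$ and $V_{\rm f}$ for the respective types.

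***Fourth step: each sequence of scenarios reproduces itself***

For $\boldsymbol\iota\in\{0,1\}^n$, let $\mathcal X_{\boldsymbol\iota}\subset\mathcal X$ consist of the flows of type f with the following property. Throughout phases 2–4 of season $l$, the masses of the intervals $I_c$ are within $\epsilon_1$ in $\ell^1$ of those of scenario $\iota_l$. These $2^n$ sets are closed, convex and disjoint. Take a flow in $\mathcal X_{\boldsymbol\iota}$, and let $u$ be the utility in the definition of $\mathcal R$.

*The rankings are obeyed.* By construction, $\Theta=\Phi[V_{\rm f}-V_b]$. Hence $\varphi=\Phi[u+V_{\rm f}]-\Theta$ is given by (12) with $r-r'=u+V_b$. It follows that $|\varphi|\le C\tau_*$, and that $\varphi$ is Lipschitz in time with a constant independent of $M$.

For large $M$, an offer that raises $\Psi_i$ by at least one is therefore accepted with probability arbitrarily close to $1$. An offer that lowers it by at least one is accepted with probability arbitrarily close to $0$. This holds for both types and for $\tilde X$. Offers from the fringe, and offers during smoothing intervals, have negligible total probability.

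A player who is in the fringe at the end of a flush either received such an offer or stayed there throughout the flush. The latter has probability $o(1)$. Thus, in the time $\lambda t$, both types follow the finite model wherever the ranking is strict. They end each preparation within $\epsilon_1/2+o(1)$ of the prescribed distribution.

*The utility is that of the scenario.* Fix a season, with scenario $\iota$. Moving mass from an interval to its site changes $U$ by $o(1)$. In phase 3, $V_{\rm m}$ is equal on the two tied intervals, so type m accepts according to the difference of $u$. By (1) and Gronwall's lemma, throughout phases 2–4,

$$\sup_x|u(t,x)-U(x,q^\iota)|\le C\epsilon_1+o(1), \tag{16}$$

where $q^\iota$ is evaluated at the corresponding rescaled time. The constant depends on phases 1–4 only, not on the preparation.

*Later seasons do not matter.* Consider the flush following this season, and any $x,x'$ in the intervals $I_c$. The values of $\Theta$ at these points agree, as do those of $V_{\rm f}$. In (13) we have $k\ge1/2$, because offers outside the support of $\chi$ are accepted. At the start of the flush, therefore,

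$$|\varphi(x')-\varphi(x)|\le C+C\tau_*e^{-\sqrt{\tau_*}/2}\le C. \tag{17}$$

*The decision agrees with the scenario.* Now take $x\in I_{s_0}$ and $x'\in I_{c_0}$. Let $t_2$ be the end of phase 1 and put $d=\varphi(x')-\varphi(x)$. Use (12) and the Markov property up to the end of phase 4. Discounting over this period is $1+o(1)$, and the terminal contribution is $O(1)$ by (17). The bias contributes $(-\bar\Delta+o(1))/(\lambda\eta_{\rm f})$. By (15) and (16),

$$\big|\lambda\eta_{\rm f}\,d(t_2)-(\Delta^\iota-\bar\Delta)\big|\le C\epsilon_1+o(1)\le g_0.$$

Hence $d(t_2)$ has the sign of $2\iota-1$ and modulus at least $g_0/(\lambda\eta_{\rm f})$.

In phase 1, $\Theta$ and $V_{\rm f}$ each agree at $x$ and $x'$, so $d$ satisfies (13). Offers from the bulk are rejected, which gives $\delta+k\le C\lambda$. Also $|u(x')-u(x)|\le\varpi(C\lambda)$. Since the phase lasts $\tau_1/\lambda$, the sign of $d$ persists and $|d|\ge c/\lambda$ throughout it. Type f thus resolves the tie as in scenario $\iota$, up to $o(1)$ in the acceptance probabilities.

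Markov evolution does not increase $\ell^1$ distances. The response of type f is consequently within $\epsilon_1/2+o(1)\le\epsilon_1$ of scenario $\iota$ in phases 2–4. This proves $\mathcal R\mathcal X_{\boldsymbol\iota}\subset\mathcal X_{\boldsymbol\iota}$.

Each $\mathcal X_{\boldsymbol\iota}$ is nonempty: use the rates generated by $\Theta$, and resolve the tie in phase 1 of season $l$ by $\iota_l$. By the proof of **Proposition 1**, each of the $2^n$ sets contains an equilibrium. □

***Proof of Lemma 1***

Put $q=e^\Phi$ and $r=p/q$, and write arguments as subscripts. Define

$$Y_{xy}=\frac{p_x+p_y}{(q_x+q_y)\,r_x},\qquad J_{xy}=p_x(Y_{xy}-1)=\frac{q_xq_y}{q_x+q_y}(r_y-r_x)=-J_{yx}.$$

Direct calculation gives

$$(\mathcal L_\Phi^*p)(x)=\int J_{xy}\,\mathrm dy,\qquad \big(h(\ln p)-h(\Phi)\big)(x)=\int\ln Y_{xy}\,\mathrm dy.$$

Write $\asymp$ for comparability with constants depending on $\alpha$ and $R$. All ratios of values of $q$, and of $r$, are bounded. Therefore $|J_{xy}|\asymp|\ln Y_{xy}|\asymp|\ln(r_y/r_x)|$. Since $J$ is antisymmetric,

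$$\Lambda=\iint p_x(Y_{xy}-1-\ln Y_{xy})\,\mathrm dx\,\mathrm dy\asymp v.$$

The second estimate in (11) follows as well.

For the third, symmetrization gives $D=\frac16\iiint\mathcal T$, where $\mathcal T$ is the sum of $J_{ij}\ln Y_{ik}$ over the six orderings $(i,j,k)$ of three points. Label the points so that $r_1\le r_2\le r_3$, and set

$$A=\ln Y_{12},\quad A'=-\ln Y_{21},\quad B=\ln Y_{23},\quad B'=-\ln Y_{32},\quad G=\ln Y_{13},\quad G'=-\ln Y_{31}.$$

These numbers are nonnegative, and

$$\Sigma:=\ln(r_3/r_1)=G+G'=A+A'+B+B'.$$

Moreover,

$$\begin{aligned}
J_{12}&=p_1(e^A-1)=p_2(1-e^{-A'}),\\
J_{23}&=p_2(e^B-1)=p_3(1-e^{-B'}),\\
J_{13}&=p_1(e^G-1)=p_3(1-e^{-G'}),
\end{aligned}$$

and

$$\mathcal T=J_{12}(G-B)+J_{23}(G'-A')+J_{13}(A+B'). \tag{18}$$

We have $J_{12}\asymp A\asymp A'$, $J_{23}\asymp B\asymp B'$, and $J_{13}\asymp G'\asymp\Sigma\asymp A+B$. It suffices to prove $\mathcal T\ge c\Sigma^2$, because $\Sigma$ is the largest difference of $\ln r$ among the three points.

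*Case $G'\ge A'$.* Since $B'\ge1-e^{-B'}$,

$$J_{13}B'\ge p_3(1-e^{-A'})(1-e^{-B'})=p_2(1-e^{-A'})(e^B-1)\ge J_{12}B.$$

Thus (18) gives $\mathcal T\ge J_{13}A+J_{23}(G'-A')$. If $A'\ge G'/2$, the first term is at least $c\Sigma^2$. Otherwise the sum is at least $c\Sigma(A+B)\ge c\Sigma^2$.

*Case $s:=A'-G'>0$.* Now $G=A+B+B'+s$. Using $A\ge1-e^{-A}$ and $A'\ge s$, we obtain

$$\begin{aligned}
J_{13}A&\ge J_{12}\,e^{-A}(e^G-1)\ge J_{12}(e^{B+s}-1)\ge J_{12}(e^B-1)e^s\\
&=J_{23}(1-e^{-A'})e^s\ge J_{23}(e^s-1)\ge J_{23}\,s.
\end{aligned}$$

Thus (18) gives $\mathcal T\ge J_{12}A+J_{13}B'\ge c(A^2+B^2)\ge c\Sigma^2$. □

***Proof of Theorem 2***

Shift time so that $t_0=0$ and $V=0$.

***First step: uniform bounds***

For a far-sighted type and $T<\infty$, let $R(t)=\operatorname{osc}\Phi_i(t)$. Evaluating (7) at a maximum and a minimum gives, for almost every $t$,

$$-\dot R\le\frac{\omega_U}{\eta_i}-\delta_iR-W,\qquad W=\int\big[H(\Phi_i(y)-\min\Phi_i)-H(\Phi_i(y)-\max\Phi_i)\big]\,\mathrm dy. \tag{19}$$

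By convexity, $W\ge-H(-R)$, which increases to $\ln2$. Since $R(T)=0$, condition (8) bounds $R$ independently of $T$. The bound passes to $T=\infty$ and holds for stationary states by the same calculation. On a grid of $N$ points, $W\ge H(R)/N\to\infty$ as $R\to\infty$, so (8) is not needed there.

Myopic types have $\operatorname{osc}\Phi_i\le\omega_U/\eta_i$. All acceptance probabilities are therefore at least some $\alpha>0$.

Let $p_i$ solve the linear equation (5), with the same $\Phi_i$, from the uniform density. The inequalities $\alpha-p_i\le\dot p_i\le1-\alpha p_i$ give $\alpha\le p_i\le1/\alpha$. Since every jump kernel dominates $\alpha\,\mathrm dy$,

$$\|\mu_i-p_i\|+\|\dot\mu_i-\dot p_i\|\le6e^{-\alpha t}. \tag{20}$$

By (1), $u$ is Lipschitz in time, uniformly in $x$. Apply (2) to $\mu(t+s)$ and $\mu(t)$, use (20), divide by $s^2$ and let $s\to0$. Fubini's theorem and dominated convergence give, for almost every $t$,

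$$\sum_i\theta_i\langle\partial_tu,\dot p_i\rangle\le Ce^{-\alpha t}. \tag{21}$$

***Second step: the Lyapunov function***

Put $\psi_i=\partial_t\Phi_i$ and $Z_i=\langle\psi_i,\dot p_i\rangle$. Write $\Lambda_i$ and $D_i$ for (10) at $(p_i,\Phi_i)$. All quantities differentiated below are locally Lipschitz in time. Since $\mathcal L^*_{\ln p}\,p=0$,

$$\dot\Lambda_i=Z_i-D_i. \tag{22}$$

For a myopic type, set $E_i=\eta_i\Lambda_i$. Then (6) and (22) give

$$\dot E_i=\langle\partial_tu,\dot p_i\rangle-\eta_iD_i. \tag{23}$$

For a far-sighted type, differentiating (7) gives $\partial_t\psi_i=\delta_i\psi_i-\mathcal L_{\Phi_i}\psi_i-\partial_tu/\eta_i$. Differentiating (5) as well, we obtain

$$\dot Z_i=\delta_iZ_i-\frac1{\eta_i}\langle\partial_tu,\dot p_i\rangle+Q_i, \tag{24}$$

where

$$Q_i=\iint p_i(x)\,\sigma'(\Phi_i(y)-\Phi_i(x))\,(\psi_i(y)-\psi_i(x))^2\,\mathrm dx\,\mathrm dy\ge c\operatorname{Var}\psi_i.$$

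Set $E_i=\eta_i[(\delta_i+\epsilon)\Lambda_i-Z_i]$ for a small $\epsilon>0$. By (22) and (24),

$$\dot E_i=\langle\partial_tu,\dot p_i\rangle-\eta_i\big[(\delta_i+\epsilon)D_i+Q_i-\epsilon Z_i\big]. \tag{25}$$

Since $\int\dot p_i=0$, **Lemma 1** gives $|Z_i|\le C\sqrt{D_iQ_i}$. Fix $\epsilon$ so small that $\epsilon|Z_i|\le(\epsilon D_i+Q_i)/2$.

Define

$$E=\sum_i\theta_iE_i,\qquad \mathcal N=\sum_i\operatorname{Var}(\ln p_i-\Phi_i)+\sum_{i\text{ far-sighted}}\operatorname{Var}\psi_i.$$

The quantity $\mathcal N$ is bounded, by the first step and (7). Combining (21), (23), (25) and **Lemma 1** yields

$$\dot E\le-c\mathcal N+Ce^{-\alpha t},\qquad |E|\le C\mathcal N. \tag{26}$$

Hence $\dot E\le-\gamma|E|+Ce^{-\alpha t}$ for some $\gamma\in(0,\alpha)$. Integrate this inequality forward from $0$ with $|E|\ge E$, and backward from $T$ with $|E|\ge-E$. If $T=\infty$, let the right endpoint tend to infinity and use boundedness. We get $|E(t)|\le C\varrho(t)$, where $\varrho(t)=e^{-\gamma t}+e^{-\gamma(T-t)}$. By (26) and **Lemma 1**, for $t+1\le T$,

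$$\int_t^{t+1}\Big(\mathcal N+\sum_i\|\dot p_i\|_2^2\Big)\mathrm ds\le C\varrho(t). \tag{27}$$

***Third step: existence of a stationary state***

Take equilibria with finite horizons $T\to\infty$. By (27), there are times in $[T/2,T/2+1]$ at which $\mathcal N\to0$. The functions $\Phi_i$ are equicontinuous in $x$, by (6) or by (13) with $k\ge\alpha$.

Along a subsequence, at these times, $\Phi_i-\Phi_i(\cdot,0)$ converges uniformly to some $\bar\Phi_i$. Then $p_i$ converges in $L^2$ to $\bar p_i\propto e^{\bar\Phi_i}$, and $u\to\bar u$ uniformly by (1) and (20). Since $\operatorname{Var}\psi_i\to0$ for far-sighted types, (6)–(7) show that the limit is a stationary state.

***Fourth step: distance to a stationary state***

Let $(\bar p_i)$ be any stationary state. For a far-sighted type, subtract its stationary equation from (7) and pair with $p_i-\bar p_i$. Replace $\Phi_i$ by $\ln p_i$, using $\|h(\Phi)-h(\Phi')\|_2^2\le2\operatorname{Var}(\Phi-\Phi')$. This gives

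$$\begin{aligned}
\frac1{\eta_i}\langle u-\bar u,p_i-\bar p_i\rangle\ge{}&\delta_i\langle\ln p_i-\ln\bar p_i,\,p_i-\bar p_i\rangle+\Lambda(p_i,\ln\bar p_i)+\Lambda(\bar p_i,\ln p_i)\\
&-C\mathcal N^{1/2}\|p_i-\bar p_i\|_2.
\end{aligned}$$

For a myopic type, the same inequality holds with $\delta_i$ replaced by $1$ and the two $\Lambda$ terms omitted.

The identity $p_i(x)-\bar p_i(x)=\int[p_i(x)\bar p_i(y)-p_i(y)\bar p_i(x)]\,\mathrm dy$ shows that $\|p_i-\bar p_i\|_2^2\le C\operatorname{Var}\ln(p_i/\bar p_i)$. By **Lemma 1**, in both cases,

$$\langle u-\bar u,p_i-\bar p_i\rangle\ge c\|p_i-\bar p_i\|_2^2-C\mathcal N. \tag{28}$$

Summing with weights $\theta_i$ and using (2) and (20), we find

$$\sum_i\|p_i-\bar p_i\|_2^2\le C(\mathcal N+e^{-\alpha t}).$$

By (27), both $\|p_i-\bar p_i\|_2^2$ and $\|\dot p_i\|_2^2$ have integrals at most $C\varrho(t)$ over $[t,t+1]$. Thus $\|p_i(t)-\bar p_i\|_2^2\le C\varrho(t)$. Together with (20), this proves (9) with $\gamma/2$ in place of $\gamma$. The last unit of time is covered by increasing $C$.

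Since (9) holds for every stationary state, that state is unique. □

***Proof of Proposition 2***

Let $i$ be a type that is not regular, so that $\delta_i=0$. By (13), $\Phi_i$ has modulus of continuity $T\varpi/\eta_i$. Fix $\beta>0$. If $R=\beta T$, then $\Phi_i-\min\Phi_i\ge R/2$ on an interval whose length depends only on $\beta$. In (19) this gives $W\ge c(\beta)H(\beta T/2)$, which exceeds $\omega_U/\eta_i$ for large $T$. Therefore $\sup_t\operatorname{osc}\Phi_i=o(T)$.

Give all non-regular types the discount rate $\epsilon'>0$, and let $(\bar p_i^{\epsilon'},\bar\Phi_i^{\epsilon'})$ and $\bar u^{\epsilon'}$ describe the stationary state supplied by **Theorem 2**. The same argument, with $1/\epsilon'$ in place of $T$, shows that $\epsilon'\operatorname{osc}\bar\Phi_i^{\epsilon'}\to0$ as $\epsilon'\to0$.

Return to the original equilibrium. For each non-regular type, use $\mu_i$ in place of $p_i$ and set $E_i=-\eta_iZ_i$. Identities (21) and (24) remain valid; Fubini's theorem is now applied to $\mathrm dx+\mu_i(0)$. We have $Q_i\ge0$ and $|Z_i|\le\operatorname{osc}\psi_i=o(T)$. The first inequality in (26) therefore holds with $\mathcal N$ restricted to the regular types, and $\int_0^T\mathcal N\,\mathrm dt=o(T)$.

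For a non-regular type, apply (14) with the constant-in-time solution $\bar\Phi_i^{\epsilon'}$. Its undiscounted reward is $\bar u^{\epsilon'}-\eta_i\epsilon'\bar\Phi_i^{\epsilon'}$, up to a constant. For fixed $\epsilon'$, this gives

$$\frac1T\int_0^T\langle u-\bar u^{\epsilon'},\mu_i-\bar p_i^{\epsilon'}\rangle\,\mathrm dt\ge-\eta_i\epsilon'\operatorname{osc}\bar\Phi_i^{\epsilon'}-o(1).$$

For regular types, (28) holds with constants independent of $\epsilon'$. Summing and using (2) and (20), we obtain

$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i\text{ regular}}\|p_i-\bar p_i^{\epsilon'}\|_2^2\,\mathrm dt\le C\max_{i\text{ not regular}}\epsilon'\operatorname{osc}\bar\Phi_i^{\epsilon'},$$

uniformly over equilibria. The right-hand side tends to zero with $\epsilon'$. By the triangle inequality, $\bar p_i^{\epsilon'}$ converges in $L^2$ for each regular type. Its limit has the stated property by (20). If all types are regular, apply **Theorem 2** directly. □

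***Proof of Proposition 3***

For $0<B_3\le2$, the kernel $|x-y|^{B_3}$ is nonpositive as a quadratic form on signed measures of mass zero (Schoenberg, 1938). The integral term is therefore monotone.

At the grid point $x_l$, the award equals $\phi(P_{l-1})$. Here $P_l=\mu(\{x_1,\dots,x_l\})$, and $\phi(z)=B_4\max\{\alpha_0-1+z,0\}$ is convex and nondecreasing. By approximation, assume that $\phi$ is smooth.

Vary $\mu$ in a direction of mass zero with partial sums $G_l$, so that $G_0=G_N=0$. The derivative of the award, paired with that direction, is

$$\begin{aligned}
\sum_{l=1}^N\phi'(P_{l-1})G_{l-1}(G_l-G_{l-1})&\le\frac12\sum_{l=1}^N\phi'(P_{l-1})(G_l^2-G_{l-1}^2)\\
&=-\frac12\sum_{l=1}^{N-1}\big(\phi'(P_l)-\phi'(P_{l-1})\big)G_l^2\le0.
\end{aligned}$$

Integration along the segment from $\nu$ to $\mu$ proves (2). □
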